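# The Value of a Clock in Path Planning under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A traveler who reads the clock along the way, and replans, can do better than one who fixes a path in advance. We ask how much better, in acyclic networks that are stochastically consistent, meaning that leaving later never helps. For any nonincreasing utility with values in $[0,1]$, we prove that if the best path has value $p$, then $k$ clock readings yield at most $p\sum_{j\le k}\ln^j(1/p)/j!$. Bus networks come arbitrarily close to this bound for every $k$ and $p$. We then ask how much of the advantage is due to time dependence. Suppose travel times are positive integers, and some policy meets a deadline $T$ with probability at least $1/2$. In the worst consistent network, the best path is on time with probability $e^{-\Theta(T)}$. In the worst network with independent, time-invariant travel times, the probability is $(\ln T)^{-2+o(1)}$. The bounds do not depend on the size of the network, assume no parametric form for the travel times, and do not relax the deadline.

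## 1 INTRODUCTION

A plan for an uncertain trip can be a *path*, chosen once, or a *policy*, which revises the route according to the time on the clock. Wellman, Ford, and Larson (1995) give algorithms for both, and for intermediate plans that observe the time only at some nodes. Their path algorithm rests on a monotonicity condition called stochastic consistency. In their experiments the optimal policy beats the optimal path, and partially adaptive plans fall in between.

We show that stochastic consistency, which was introduced to justify pruning, also limits how far apart these plans can be. Without the condition, one clock reading can turn almost certain failure into certain success. With it, the value of $k$ readings obeys an exact worst-case law (Theorems 1 and 2). For a traveler who wants even odds of being on time, each reading makes up for a factor of about $e$ in the reliability of the best path, and no more.

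It is tempting to attribute this exponential advantage to timetables, but networks with no time dependence approach the same bound. The difference is that they need an enormous deadline to do so. Our main technical result (Theorem 3) concerns time-invariant networks with positive integer travel times and deadline $T$. If the best path is on time with probability $p$, then no policy is on time with probability more than $O(\sqrt p\,\ln^2(2/p)\ln T)$. Neither the square root nor the factor $\ln T$ can be improved in general (Theorem 4).

The next section defines the problem and gives an example. Sections 3 and 4 determine the value of $k$ readings, and Section 5 treats time-invariant networks. We close with related work and open questions.

## 2 PATHS, POLICIES, AND CLOCK READINGS

A network is a finite acyclic directed graph, possibly with parallel edges, with an origin and a destination that is reachable from every node. The traveler leaves the origin at time 0. Entering an edge $e$ at time $x$ produces a random arrival time $A_e(x)\ge x$, which is independent of the past given $x$. The network is *stochastically consistent* if $\Pr(A_e(x)\le z)$ is nonincreasing in $x$ for all $e$ and $z$. It is *time-invariant* if the distribution of the travel time $A_e(x)-x$ does not depend on $x$. A time-invariant network has independent travel times, and is consistent.

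Write $A_P(x)$ for the arrival time at the end of a path $P$ begun at time $x$. In a consistent network, induction on the edges of $P$ shows that

$$E\,g(A_P(x))\text{ is nonincreasing in }x\text{ for every bounded nonincreasing }g.\tag{1}$$

Utility is a nonincreasing function $u$ of the final arrival time, with values in $[0,1]$. The main example is a *deadline* $T$, for which $u(t)=1$ if $t\le T$ and $u(t)=0$ otherwise. The best expected utility from node $v$ at time $x$, with $k$ clock readings left, is given by

$$V_0(v,x)=\max_P E\,u(A_P(x)),\qquad V_k(v,x)=\max_P E\,V_{k-1}(\mathrm{end}(P),A_P(x)).$$

The first maximum is over paths from $v$ to the destination. The second is over all paths from $v$, including the empty one. We abbreviate $V_k(\text{origin},0)$ to $V_k$. Thus $V_0$ is the value of the optimal path, and $V_*=\max_k V_k$ is that of the optimal policy. If travel times are positive integers and the deadline is an integer $T$, then an on-time trip has at most $T$ edges, so $V_*=V_T$.

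Without consistency, $V_0$ places no useful limit on $V_1$. Let the first edge arrive at one of $m$ equally likely times. Let there be $m$ onward edges, each of which makes the deadline only when entered at its own one of those times. Then $V_1=1$ and $V_0=1/m$.

For a consistent example, consider a commuter who rides $n$ buses across a street grid and then takes a ferry. She reaches the first stop at time 2 or 3, with equal probability. At her $j$th stop, an eastbound bus leaves at time $2j$ and a northbound bus at time $2j+1$. Either one reaches the next stop at time $2j+2$ or $2j+3$, with equal probability. The ferries leave at time $2n+3$, and are more reliable farther east. After $b$ eastbound rides, the ferry arrives at the deadline $T=2n+4$ with probability $\min(1,2^{b-n/4})$, and at $T+1$ otherwise. If she misses a departure, that edge takes $T+1$ time units.

A fixed path with $b$ eastbound rides makes all its connections with probability $2^{-b}$. A commuter with a watch can instead go east whenever she is early. Her count $b$ is then binomial, and Hoeffding's inequality gives $\Pr(b<n/4)\le e^{-n/8}$. Hence

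$$V_0\le 2^{-n/4},\qquad V_*\ge 1-e^{-n/8}.\tag{2}$$

So consistency permits an exponential advantage. We show next that such an advantage always takes many readings.

## 3 THE VALUE OF $k$ READINGS

Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$, and define

$$\varphi_k(p)=\Pr(U_0U_1\cdots U_k\le p)=p\sum_{j=0}^k\frac{\ln^j(1/p)}{j!},$$

with $\varphi_k(0)=0$. The two expressions agree because the variables $-\ln U_j$ are the interarrival times of a unit-rate Poisson process.

**Theorem 1** *If the network is stochastically consistent and $u$ is nonincreasing with values in $[0,1]$, then $V_k\le\varphi_k(V_0)$ for every $k\ge0$.*

*Proof*: We show by induction on $k$ that $V_k(v,x)\le\varphi_k(V_0(v,x))$ for all $v$ and $x$. The case $k=0$ is an identity. For $k\ge1$, put $p=V_0(v,x)$, and let $P$ attain the maximum defining $V_k(v,x)$. Let $v'$ be its last node, let $A=A_P(x)$, and let $R=V_0(v',A)$.

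Fix $r\in(0,1]$, and suppose that $V_0(v',y)\ge r$. Consider the fixed path that follows $P$ and then the path that is optimal from $v'$ at time $y$. By (1), this continuation is worth at least $r$ whenever $A\le y$. Since utility is nonnegative, $p\ge r\Pr(A\le y)$. The times $y$ with $V_0(v',y)\ge r$ form an initial interval, again by (1). Taking the supremum over them gives

$$\Pr(R\ge r)\le p/r .$$

Thus $R$ is stochastically no larger than $\min(1,p/U_0)$. By the induction hypothesis and the monotonicity of $\varphi_{k-1}$,

$$V_k(v,x)\le E\,\varphi_{k-1}(R)\le E\,\varphi_{k-1}\big(\min(1,p/U_0)\big)=\Pr(U_1\cdots U_k\le p/U_0)=\varphi_k(p).$$

QED.

For instance, if the best path is on time with probability $0.5$, one reading cannot raise this to $0.85$. If $k$ readings achieve probability $1/2$, then $\ln(1/V_0)$ is at most the median of a sum of $k+1$ unit exponentials, which lies between $k$ and $k+1$. Some path is therefore on time with probability more than $e^{-(k+1)}$.

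We will also use a cruder form of the bound. Since $E\,U_j^{-2/3}=3$, Markov's inequality gives

$$V_k\le 3^{k+1}V_0^{2/3}.\tag{3}$$

## 4 TIGHTNESS OF THE BOUND

In the bus model of Wellman, Ford, and Larson (1995), which builds on Hall (1986), a bus has a fixed departure time $d$. It arrives at a time $M\ge d$ plus an exponential delay. A traveler who misses every bus on an edge must walk. Theorem 1 is tight already in this model, and also in the absence of time dependence.

**Theorem 2** *For every $k\ge1$, $p\in(0,1)$, and $\varepsilon>0$, there is a network with a deadline such that $V_0\le p$ and $V_k\ge\varphi_k(p)-\varepsilon$. It can be taken to be either*

*(a) a stochastically consistent bus network with one bus per edge, or*

*(b) a time-invariant network with positive integer travel times.*

*Proof*: Let $m$ be a large integer.

(a) Put $h=\ln(1/p)/m$. For $c=1,\dots,m$, let $t_c=-\ln(1-e^{-ch})$. A unit exponential is at most $t_c$ with probability $e^{-ch}$, and $t_c\le t_1$.

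The intermediate nodes are pairs $(j,b)$, with layer $0\le j\le k$ and $0\le b\le jm$. The destination forms layer $k+1$. Every bus into layer $j$ arrives at time $jt_1$ plus a unit exponential delay. A first bus leaves the origin at time 0 for $(0,0)$. We say that a bus leaving layer $j$ has *charge* $c$ if it departs at time $jt_1+t_c$.

- From $(j,b)$ with $j<k$, there is a bus of each charge $c$, leading to $(j+1,b+c)$.
- From $(k,b)$ there is one bus, of charge $\max(1,m-b)$, leading to the destination.

The deadline is $T=(k+2)t_1$. Walking an edge takes $T+1$ plus a unit exponential, so the network is consistent.

A fixed path catches all its buses with probability $e^{-h\cdot(\text{total charge})}$. Every path has total charge at least $m$, so $V_0\le p$.

Let $D_j$ be the delay of the bus taken into layer $j$. The variables $E_j=-\ln(1-e^{-D_j})$ are independent unit exponentials, and a bus of charge $c$ out of layer $j$ is caught iff $E_j\ge ch$. Consider the policy that reads the clock in layers $0,\dots,k-1$ and selects charge $\min(m,\lfloor E_j/h\rfloor)$. It catches every bus provided that $E_j\ge h$ for $0\le j\le k$ and $\sum_{j\le k}E_j\ge(m+k)h$. The last bus is then on time with probability $e^{-h}$. The sum has density at most 1, and exceeds $mh$ with probability $\varphi_k(p)$. Therefore $V_k\ge\varphi_k(p)-(2k+2)h$, and $h\to0$ as $m\to\infty$.

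(b) For a string $g_1\dots g_j$ over $\{1,\dots,m\}$ with $j\le k$, put

$$N(g_1\dots g_j)=\sum_{i\le j}g_i(m+1)^{k-i}.$$

The network has one edge for each such string. The edge of the empty string leaves the origin. If $s$ has length less than $k$, then the edges $s1,\dots,sm$ leave the head of edge $s$, and the travel time of edge $s$ is $2^{N(sG)}$, with $G$ uniform on $\{1,\dots,m\}$.

The deadline is $T=2^{(m+1)^k}$. For a string $g$ of length $k$, let

$$\sigma(g)=\sum_{j=1}^k2^{N(g_1\dots g_j)},\qquad q(g)=\prod_{j=1}^k\frac{g_j}{m}.$$

The exponents in the sum are strictly increasing, so $\sigma(g)<2^{N(g)+1}\le T$. Edge $g$ leads to the destination. It takes time $T-\sigma(g)$ with probability $\min(1,p/q(g))$, and time $T+1$ otherwise.

Consider the path ending in edge $g$, and let $G_1,\dots,G_k$ be the draws on its first $k$ edges. If some $G_j>g_j$, then $N(g_1\dots g_{j-1}G_j)\ge N(g)+1$. That edge alone takes longer than $\sigma(g)$, and the traveler is late. So the path is on time with probability at most $q(g)\cdot p/q(g)=p$.

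A traveler who reads the clock after each of the first $k$ edges learns each $G_j$, and can follow the string $G=G_1\dots G_k$. Her success probability is $E\min(1,p/q(G))$. As $m\to\infty$, this tends to $E\min(1,p/(U_1\cdots U_k))=\varphi_k(p)$. QED.

## 5 TIME-INVARIANT NETWORKS

The commuter of Section 2 gains an exponential advantage with a deadline linear in the number of readings. The time-invariant construction above uses a doubly exponential deadline. The following theorem shows that this cannot be avoided.

**Theorem 3** *There is an absolute constant $C$ such that every time-invariant network with positive integer travel times, an integer deadline $T\ge2$, and $V_0>0$ satisfies*

$$V_*\le C\sqrt{V_0}\;\ln^2(2/V_0)\,\ln T .$$

If $V_0=0$, then $V_*=0$ by Theorem 1. We make no attempt to optimize $C$.

The idea is to run the optimal policy once, and then travel the same route again with fresh travel times. We need the second trip to have a reasonable chance of being at least as fast as the first. Exponential tilting shows that the first trip was probably not very lucky, in the sense of a Chernoff bound. But a Chernoff bound can greatly overstate the chance of repeating that luck. We therefore cap each likelihood ratio at $e^\ell$. The first trip rarely reaches the cap. The second pays about $e^{-\ell}$ to match the first trip's luck, and at most about $e^{-\ell}$ more for overshooting it. This is the source of the square root.

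### 5.1 CAPPED TILTS

Fix $\ell\ge10$. Let $\mu$ be a distribution with finite support in $[0,H]$, and let $\theta>0$. On the support of $\mu$, define

$$z(x)=\min(\ell,\;a-\theta x),$$

where $a$ is chosen so that $E_\mu e^z=1$. As a function of $a$, the expectation is continuous and increases strictly from 0 until it reaches $e^\ell$. So $a$ is unique, and depends continuously on $\theta$. Call $x$ *capped* if $a-\theta x>\ell$. At least one point is uncapped.

Let $\nu(x)=e^{z(x)}\mu(x)$ be the tilted distribution, and let $K=K(\theta)=E_\nu z$ be its relative entropy with respect to $\mu$.

**Lemma 1** *The capped tilt has the following properties.*

1. $E_\nu z^2\le(\ell+2)K$ *and* $E_\nu\min(1,z^2)\le3K$.
2. $\nu(z<-t)\le2e^{-t}K$ *for* $t\ge2$.
3. $\mu(\text{capped})\le e^{-\ell}K/(\ell-1)$.
4. $K(\theta)\le\theta H$, *and* $K(\theta')\le(\theta'/\theta)^{\ell+2}K(\theta)$ *for* $\theta'\ge\theta$.

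*Proof*: Let $\rho(z)=z-1+e^{-z}$, a convex function with minimum $\rho(0)=0$. Since $E_\nu e^{-z}=1$, we have $K=E_\nu\rho(z)$. Also,

$$z^2\le(2+\max(z,0))\,\rho(z).\tag{4}$$

For $z\le0$ this is $e^{-z}\ge1-z+z^2/2$. For $z\ge0$ it says that $(2+z)e^{-z}+z-2\ge0$. That function vanishes at 0 and has derivative $1-(1+z)e^{-z}\ge0$.

Since $z\le\ell$, inequality (4) gives the first half of part 1. It also gives $z^2\le3\rho(z)$ for $|z|\le1$, and hence $\rho(z)\ge1/3$ for $|z|\ge1$. This proves the second half.

Parts 2 and 3 follow from Markov's inequality applied to $\rho(z)$ under $\nu$. For part 2, $\rho(-t)\ge e^t/2$ when $t\ge2$. For part 3, $\rho(\ell)\ge\ell-1$, and $\mu=e^{-\ell}\nu$ on capped points.

For part 4, note that $z$ is $\theta$-Lipschitz and is nonpositive somewhere on the support. So $z\le\theta H$, and thus $K\le\theta H$.

Next, a point $x_0$ is capped iff $E_\mu\,e^{-\theta\max(x-x_0,0)}<e^{-\ell}$. The capped set therefore grows with $\theta$, and changes only finitely often. Between changes, $a$ is a smooth function of $\theta$. Let a dot denote $\theta\,d/d\theta$. Then $\dot z=0$ on capped points, and $\dot z=z-\beta$ on the set $F$ of uncapped points, where $\beta=a-\dot a$. Differentiating $E_\mu e^z=1$ gives $E_\nu\dot z=0$, so $\beta=E_\nu[z\mid F]$. Consequently

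$$\dot K=E_\nu[z\dot z]=E_\nu[z^2\mathbf 1_F]-\beta^2\nu(F)\le(\ell+2)K .$$

As $K$ is continuous, $\theta^{-(\ell+2)}K(\theta)$ is nonincreasing. QED.

### 5.2 A LOWER BOUND ON THE TAIL

Now take finitely supported distributions $\mu_1,\dots,\mu_n$, and tilt each with the same $\theta$ and $\ell$, obtaining $a_i,z_i,\nu_i,K_i$. From here on, $\mu$ and $\nu$ denote the product distributions of a vector $Y=(Y_1,\dots,Y_n)$. Put

$$Z=Z(Y)=\sum_iz_i(Y_i),\qquad K=\sum_iK_i .$$

Then $\nu=e^Z\mu$ and $E_\nu Z=K$. By Lemma 1(1), $\mathrm{Var}_\nu Z\le(\ell+2)K$.

We use two standard inequalities (Boucheron, Lugosi, & Massart 2013). Cantelli's inequality says that a variable of variance $\sigma^2$ exceeds its mean by $s>0$ or more with probability at most $\sigma^2/(\sigma^2+s^2)$. The Efron–Stein inequality says that a square-integrable function $G$ of independent variables satisfies

$$\mathrm{Var}\,G\le\sum_iE\,\big[\max(G-G^{(i)},0)^2\big],$$

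where $G^{(i)}$ is obtained by replacing the $i$th variable with an independent copy.

**Lemma 2** *There is an absolute constant $c_0\in(0,1/8)$ such that:*

1. *If $K\le5\ell/4$, then $\mu(Z\ge-2)\ge e^{-2\ell}/8$.*
2. *If $5\ell/4\le K\le7\ell/4$, then $\mu(Z>\ell)\ge c_0\,\ell^{-2}e^{-2\ell}$.*

*Proof*: In part 1 the variance is at most $1.5\ell^2$, so Cantelli's inequality gives $\nu(Z>2\ell)\le8/11$. Also $\nu(Z<-2)\le e^{-2}$, because $\nu=e^Z\mu$. Hence $\nu(-2\le Z\le2\ell)\ge1/8$, and on this event $\mu\ge e^{-2\ell}\nu$.

In part 2 the variance is at most $2.1\ell^2$, and the mean is at least $\ell/4$ away from both ends of the interval $(\ell,2\ell)$. Cantelli's inequality gives $\nu(Z>\ell)\ge1/35$ and $\nu(Z<2\ell)\ge1/35$. If $\nu(\ell<Z<2\ell)\ge1/70$, then $\mu(Z>\ell)\ge e^{-2\ell}/70$ and we are done. Otherwise $\nu(Z\le\ell)$ and $\nu(Z\ge2\ell)$ are both at least $1/70$. We show that $Z$ must then have appreciable mass in a slightly longer interval.

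All expectations below are under $\nu$. Let $f$ equal 0 up to $\ell$, equal 1 from $\ell+1$ on, and be linear in between. Then $\mathrm{Var}\,f(Z)\ge\delta$, where $\delta=70^{-2}$. Write $z_i$ for $z_i(Y_i)$, let the $z_i'$ be independent copies, and define

$$Z^{(i)}=Z-z_i+z_i',\qquad \Delta_i=\min\big(1,(z_i-z_i')^2\big),\qquad W=\sum_i\Delta_i .$$

Let $t=\ln(7\ell/\delta)$, and let $B$ be the event $\ell<Z<2\ell+1+t$.

If $f(Z)>f(Z^{(i)})$, then $Z>\ell$ and $Z^{(i)}<\ell+1$. Since $z_i\le\ell$, it follows that $Z<2\ell+1-z_i'$. So either $B$ occurs or $z_i'<-t$. Moreover, $(f(Z)-f(Z^{(i)}))^2\le\Delta_i\le1$. The Efron–Stein inequality and Lemma 1(2) now give

$$\delta\le E[W\mathbf 1_B]+2e^{-t}K\le E[W\mathbf 1_B]+\delta/2 .$$

We have $\Delta_i\le2\min(1,z_i^2)+2\min(1,z_i'^2)$, so Lemma 1(1) gives $EW\le12K\le21\ell$. The $\Delta_i$ are independent and lie in $[0,1]$, so $\mathrm{Var}\,W\le EW$. With $y=21\ell\,\nu(B)$, the Cauchy–Schwarz inequality yields

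$$\delta/2\le E[W\mathbf 1_B]\le EW\cdot\nu(B)+\sqrt{\mathrm{Var}\,W\cdot\nu(B)}\le y+\sqrt y .$$

Hence $y\ge\delta^2/16$, and

$$\mu(Z>\ell)\ge e^{-2\ell-1-t}\,\nu(B)\ge e^{-2\ell}\cdot\frac{\delta}{7e\ell}\cdot\frac{\delta^2}{336\,\ell}.$$

QED.

### 5.3 REPEATING A SUCCESSFUL TRIP

*Proof of Theorem 3*: Put $p=V_0$. By enlarging $C$, we may assume that $p$ is below any fixed positive constant. If $\ln(1/p)\ge7(T+1)$, then (3) gives $V_*=V_T\le\sqrt p$, and we are done. So assume that $\ln(1/p)<7(T+1)$. Define $\ell>0$ by

$$c_0\,\ell^{-2}e^{-2\ell}=2p.\tag{5}$$

Since $p$ is small, $10\le\ell\le\ln(1/p)<7(T+1)$.

Replace every travel time above $T$ by $T+1$, which changes neither $V_0$ nor $V_*$. Run an optimal policy for $T$ steps, adding dummy steps of duration 0 after the destination is reached. Let $X_i\in\{0,\dots,T+1\}$ be the duration of step $i$, and let $\mu_i$ be the travel-time distribution of the edge chosen at that step. Then $\mu_i$ is determined by $X_1,\dots,X_{i-1}$, and is the conditional distribution of $X_i$ given them. For a fixed $\theta$, the quantities $a_i$, $z_i$, and $K_i$ are likewise determined before step $i$.

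Consider the grid

$$\theta_j=\frac{1}{T(T+1)}\exp\!\Big(\frac{j}{3(\ell+2)}\Big),\qquad j=0,\dots,J,$$

where $J$ is the first index with $\theta_J>\ell+2$. Because $\ell<7(T+1)$, we have $J+1=O(\ell\ln T)$. Call a run $X=(X_1,\dots,X_T)$ *ordinary* if both of the following hold at every grid value of $\theta$:

(i) $Z(X)\le\ell$;

(ii) if $K(\theta)\le2\ell$, then no $X_i$ is capped.

We first show that most runs are ordinary. Fix $\theta$. The partial products of the factors $e^{z_i(X_i)}$ form a martingale of mean 1, so (i) fails with probability at most $e^{-\ell}$. If (ii) fails, then some $X_i$ is capped while $K_1+\dots+K_i\le2\ell$. The latter condition is decided before step $i$. By Lemma 1(3), the probability that (ii) fails is therefore at most

$$\frac{e^{-\ell}}{\ell-1}\,E\sum_iK_i\,\mathbf 1[K_1+\dots+K_i\le2\ell]\;\le\;\frac{2\ell\,e^{-\ell}}{\ell-1}\;\le\;3e^{-\ell}.$$

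So a run fails to be ordinary with probability at most $4(J+1)e^{-\ell}$.

We next show that an ordinary run is never on time. Suppose one is, and hold it fixed. Its edges form a path $P$ from the origin to the destination. By time invariance, the duration of $P$, taken as a fixed path, is $\sum_iY_i$ with $Y$ distributed as $\mu=\mu_1\times\dots\times\mu_T$. Since $\sum_iX_i\le T$,

$$p\;\ge\;\mu\Big(\sum_iY_i\le\sum_iX_i\Big).\tag{6}$$

Take any grid value with $K(\theta)\le2\ell$. By (ii), $z_i(X_i)=a_i-\theta X_i$, while $z_i(Y_i)\le a_i-\theta Y_i$ always. Together with (i), this gives

$$\theta\Big(\sum_iX_i-\sum_iY_i\Big)\ge Z(Y)-Z(X)\ge Z(Y)-\ell.\tag{7}$$

There are two cases. Suppose first that $K(\theta)\ge5\ell/4$ somewhere on the grid, and take the first such $\theta$. By Lemma 1(4), $K(\theta_0)\le1$, and $K$ grows by a factor of at most $e^{1/3}<7/5$ per grid step. So $K(\theta)\le7\ell/4$. By (7), the event $Z(Y)>\ell$ implies the event in (6). By Lemma 2(2) and (5), it has probability at least $2p$.

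Otherwise take $\theta=\theta_J>\ell+2$. If $Z(Y)\ge-2$, then (7) gives $\sum_iX_i-\sum_iY_i>-1$. This difference is an integer, so the event in (6) occurs. By Lemma 2(1) and (5), its probability is again at least $2p$.

Both cases contradict (6). So an on-time run is not ordinary, and (5) gives

$$V_*\le4(J+1)e^{-\ell}=O(\ell\ln T)\cdot\ell\sqrt{2p/c_0}=O\big(\sqrt p\,\ln^2(1/p)\ln T\big).$$

QED.

### 5.4 A NEARLY MATCHING NETWORK

The square root reflects a real effect. Picture a road on which each segment occasionally saves the traveler some time, with the possible savings slowly growing. The policy takes the exit after its first saving. A fixed path to the same exit needs either that very saving or at least two earlier ones.

**Theorem 4** *For every $0<p\le1/36$ and every integer $T>1/p$, there is a time-invariant network with positive integer travel times and deadline $T$ such that*

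$$V_0\le p,\qquad V_*\ge1-(pT)^{-\sqrt p/4}.$$

*Proof*: Put $\gamma=2\sqrt p\le1/3$, $\eta=p/2$, and $n=\lfloor\ln(2pT)/\gamma\rfloor-1$. Since $(\ln2)/\gamma>2$, we have $n\ge\ln(pT)/\gamma>0$. Let $x_1=1$ and $x_{i+1}=\lceil e^\gamma x_i\rceil$. Then $x_i\le\sum_{t=0}^{i-1}e^{\gamma t}\le e^{\gamma i}/\gamma$, and so

$$\sum_{i\le n}(1+x_i)\le2e^{\gamma(n+1)}/\gamma^2\le T .$$

The road consists of $n$ consecutive edges starting at the origin. Edge $i$ normally takes time $1+x_i$. With probability $\eta$ it takes time 1, a *saving* of $x_i$. After edge $i$ there is an exit to the destination, of fixed duration $T-\sum_{j\le i}(1+x_j)+x_i\ge1$. Let $S_i$ be the total saving on the first $i$ edges. A traveler using exit $i$ is on time iff $S_i\ge x_i$.

Exiting after the first saving succeeds with probability $1-(1-\eta)^n\ge1-(pT)^{-\sqrt p/4}$.

For the fixed path using exit $i$, we separate cases according to the last edge that gives a saving:

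$$\Pr(S_i\ge x_i)\le\eta+\sum_{j<i}\eta\,\Pr(S_{j-1}\ge x_i-x_j).$$

The square root is subadditive, so $E\sqrt{S_{j-1}}\le\eta\sum_{r<j}\sqrt{x_r}\le2\eta\sqrt{x_j}/\gamma$. Also $x_i-x_j\ge(e^{\gamma(i-j)}-1)x_j$. Applying Markov's inequality to $\sqrt{S_{j-1}}$, and using $\int_0^\infty(e^s-1)^{-1/2}ds=\pi$, we obtain

$$\Pr(S_i\ge x_i)\le\eta+\frac{2\eta^2}{\gamma}\sum_{t\ge1}(e^{\gamma t}-1)^{-1/2}\le\eta+\frac{2\pi\eta^2}{\gamma^2}=\frac p2+\frac{\pi p}{8}\le p .$$

QED.

For large $T$ and $T^{-1/2}\le p\le1/\ln^2T$, these networks have $V_*=\Omega(\sqrt p\,\ln T)$. In that range, Theorem 3 is tight apart from its factor $\ln^2(2/V_0)$. We can now compare the two classes of networks at the same deadline.

**Corollary 1** *Consider networks with positive integer travel times, a sufficiently large integer deadline $T$, and $V_*\ge1/2$.*

1. *Over stochastically consistent networks, the infimum of $V_0$ is $e^{-\Theta(T)}$.*
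2. *Over time-invariant networks, it lies between $c/\big(\ln^2T\,(\ln\ln T)^4\big)$ and $64/\ln^2T$, for an absolute constant $c>0$.*

*Proof*: In part 1, the lower bound is (3) with $k=T$. The upper bound is (2), with a final edge of duration 1 added when $T$ is odd.

In part 2, Theorem 3 first gives $V_0=\Omega(\ln^{-3}T)$. Hence $\ln(2/V_0)=O(\ln\ln T)$, and a second application gives the lower bound. For the upper bound, take $p=64/\ln^2T$ in Theorem 4. For large $T$ we have $pT\ge\sqrt T$, so $V_*\ge1-1/e$. QED.

## 6 RELATED WORK

Hall (1986) observed that policies can beat paths when travel times are random and time-dependent. Wellman, Ford, and Larson (1995) introduced stochastic consistency, extending the deterministic condition of Kaufman and Smith (1993). The monotonicity property (1) underlies their pruning theorem. Their comparison of open-loop, partially adaptive, and fully adaptive plans is experimental, and it prompted the question studied here.

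In time-invariant networks, maximizing the chance of meeting a deadline is known as the stochastic on-time arrival problem. It has been studied for policies (Fan, Kalaba, & Moore 2005) and for paths (Nie & Wu 2009). Parmentier and Meunier (2014) and Niknami and Samaranayake (2014) use the optimal policy as a bound when searching for the optimal path. The latter authors find the bound effective in practice, and leave open whether it can be poor in realistic networks. Theorem 3 limits how loose it can be in the worst case, though it does not bound the running time of the search. We know of no earlier tight comparison of the two values, with or without time dependence.

The general study of adaptivity gaps goes back to Dean, Goemans, and Vondrák (2008). Barak and Talgam-Cohen (2026) define the gap between zero and $k$ observations for stochastic knapsack, and determine it for $k=1$ in the variant where overflow forfeits everything. Theorems 1 and 2 answer the corresponding question for routing, for all $k$. The one-step estimate in Theorem 1 is the familiar equal-revenue bound from the theory of posted prices (see, for example, Kleinberg & Yuan 2013). The function $\varphi_k$ is the null distribution in Fisher's method of combining $p$-values.

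The closest precedent for the outline of Section 5.3 is the analysis of stochastic orienteering by Gupta et al. (2012), complemented by the lower bound of Bansal and Nagarajan (2015). Gupta et al. also extract a good branch from a decision tree, by applying martingale bounds at logarithmically many scales. Their objective is an expected sum of rewards, which allows constant-factor errors in duration to be repaired by dropping jobs. A path to a fixed destination with an exact deadline allows no such repair.

In probabilistic terms, our second trip is the decoupled tangent sequence of the first (de la Peña & Giné 1999). Classical decoupling inequalities compare moments, or compare tails with a constant-factor change of threshold, and so do not preserve a deadline. Storopoli (2026) gives sharp tail bounds for adapted sums of $[0,1]$-valued variables in terms of their conditional means. Here the benchmark is instead the entire distribution of the chosen path. Lower bounds by tilting go back to Cramér, and union bounds over a geometric grid of tilts are standard (Howard et al. 2021). Our addition to these tools is the capped tilt with Lemma 2, which together give a comparison at the exact threshold for arbitrary integer distributions.

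## 7 DISCUSSION AND EXTENSIONS

Two different resources limit the benefit of replanning. In a consistent network, the advantage is at most exponential in the number of clock readings, for a policy that succeeds half the time. In a time-invariant network it is also limited by the number of time scales between the unit of measurement and the deadline. A timetable escapes the second limit because waiting for a bus erases earlier differences in arrival time, so the same scale can be used again at every stop.

The proof of Theorem 3 also indicates where to find a good path. For $p\ge e^{-T}$, the same argument bounds by $C\sqrt p\,\ln^2(2/p)\ln T$ the probability that the policy arrives on time along a route whose own reliability is at most $p$. Choose $p$ so that this bound is at most $V_*/2$. Then at least half of the policy's successful runs, by probability, follow a route of reliability above $p$.

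Two questions remain open. We have not determined whether the factor $\ln^2(2/V_0)$ in Theorem 3 is needed. Removing it would sharpen the second part of Corollary 1 to $\Theta(1/\ln^2T)$. It would also be useful to interpolate between the two parts of the corollary, for example in road networks where every route includes only a few scheduled services.
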